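\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsfonts,amsmath}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\tB}{\widetilde B}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Optimal convergence rates for the minimal energies in reiterated periodic homogenization of convex functionals with Orlicz growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the minimum of a convex integral functional with Orlicz growth, oscillating at the scales $\e$ and $\e^2$, approaches its homogenized value. The domain is Lipschitz, the boundary datum is zero, and the N-function and its conjugate are doubling. If the integrand is $C^{1,1}$ in the slower periodic variable, the error is $o(\e^{2/3})$. In dimension at least two no better rate holds, even for integrands that are analytic in that variable. More generally, let the integrand have regularity of order $\alpha\le2$ in that variable and be $r$-uniformly smooth and $q$-uniformly convex in the gradient, where $r$ and $q$ enclose the growth of the N-function. Then the error is $O(\e^\gamma)$, $O(\e|\log\e|)$ or $O(\e)$ according as $\gamma=(1/\alpha+1/r-1/q)^{-1}$ is less than, equal to or greater than $1$. For $r>1$, $q<\infty$ and dimension at least two, the first two rates are attained, logarithm included.
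\end{abstract}

\noindent{\it Keywords: Convex function, reiterated homogenization, optimal rate, duality, Orlicz--Sobolev spaces.}\\
{\bf 35B27, 49J45, 49N15, 46E30}

\section{Introduction}

Two-scale convergence \cite{Ng,Al} and its multiscale version \cite{AB} identify the limits of variational problems with periodic microstructure. Fotso Tachago, Nnang and Zappale \cite{FNZ} carried the reiterated method over to Orlicz--Sobolev spaces and used it to homogenize convex energies with two microscopic scales. Their argument rests on compactness and gives no error bound. Our aim is to find the best bounds for the minimal energies that can be added to their theorem.

Let $\Omega\subset\R^N$ be a bounded open set with Lipschitz boundary, and let $Y=Z=(-\frac12,\frac12)^N$. Let $B$ be an N-function such that $B$ and its conjugate $\tB$ satisfy the $\triangle_2$ condition at infinity. These assumptions are in force throughout. We consider
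\begin{equation}\label{me}
m_\e=\min\Big\{\int_\Omega f\Big(\frac x\e,\frac x{\e^2},Dv\Big)dx:\ v\in W^1_0L^B(\Omega)\Big\},
\end{equation}
where $f:\R^N_y\times\R^N_z\times\R^N\to[0,+\infty)$ is subject to the hypotheses of \cite{FNZ}:
\begin{itemize}
\item[$(H_1)$] $f$ is measurable in $y$ and, for a.e.\ $y$, continuous in $z$;
\item[$(H_2)$] for a.e.\ $y$ and every $z$, $f$ is strictly convex in its last variable;
\item[$(H_3)$] $f$ is $\mathbb Z^N$-periodic in $y$ and in $z$;
\item[$(H_4)$] $c_1B(|\lambda|)\le f(y,z,\lambda)\le c_2(1+B(|\lambda|))$, with $c_1,c_2>0$.
\end{itemize}
Theorem 1.1 of \cite{FNZ} and its proof show that $m_\e$ converges to
\begin{equation}\label{m0}
m_0=\min\iiint_{\Omega\times Y\times Z}f(y,z,Dv_0+D_yv_1+D_zv_2)\,dxdydz .
\end{equation}
Here $v_0\in W_0^1L^B(\Omega)$, while $v_1(x,y)$ and $v_2(x,y,z)$ are integrable, periodic in $y,z$, and such that $D_yv_1,D_zv_2\in L^B$. An affine boundary datum $\xi\cdot x$ is covered by passing to $1+f(y,z,\xi+\lambda)$. Thus $m_\e-m_0$ is the error made when the energy of a uniformly loaded sample is replaced by the effective one.

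Other qualitative results on multiscale functionals are in \cite{BL,Ba,FGNZ}. The quantitative multiscale theory has been developed mainly for linear uniformly elliptic problems. For coefficients $A(x/\e,x/\e^2)$ that are Lipschitz in the first argument, the solutions converge in $L^2$ at the rate $O(\e)$, see \cite{PT,NSX}. For analytic coefficients, Niu, Xu and Zhuge \cite{NXZ} make the part of the error due to the ratios of the scales exponentially small, with an effective matrix that depends on these ratios. Infinitely many scales are treated in \cite{SXZ}. Among nonlinear results we mention the algebraic rates of \cite{AS} for uniformly convex random functionals with one scale, and the optimal rate $\sqrt\e$ of \cite{HJ} for convex Hamilton--Jacobi equations with a Lipschitz slow variable. We know of no earlier rate for \eqref{me} with a general convex integrand.

If $f$ does not depend on $z$, then $|m_\e-m_0|\le C\e$ with no further assumption: one cuts off the periodic corrector for the upper bound and tests with the periodic flux for the lower bound. Together with the linear theory, this suggests the rate $O(\e)$ whenever $f$ is smooth in $y$. We show that the correct exponent is $2/3$, and we describe how it changes with the regularity and the convexity of $f$.

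Let $0<\alpha\le2$, $\alpha_1=\min\{\alpha,1\}$ and $1\le r\le2\le q\le\infty$. We introduce two more hypotheses, in which $L$ is a constant and all variables are arbitrary.
\begin{itemize}
\item[$(H_5)$] $f$ has regularity of order $\alpha$ in $y$:
\begin{align*}
|f(y+t,z,\lambda)-f(y,z,\lambda)|&\le L|t|^{\alpha_1}B(1+|\lambda|),\\
|f(y+t,z,\lambda)+f(y-t,z,\lambda)-2f(y,z,\lambda)|&\le L|t|^{\alpha}B(1+|\lambda|).
\end{align*}
\item[$(H_6)$] $B$ satisfies
\begin{equation}\label{index}
L^{-1}s^rB(t)\le B(st)\le Ls^qB(t)\qquad(s>1,\ t\ge1),
\end{equation}
and, with $H=|\lambda-\lambda'|$ and $T=1+|\lambda|+|\lambda'|$,
\[
\frac{B(T)}L\Big(\frac HT\Big)^q\le f(y,z,\lambda)+f(y,z,\lambda')-2f\Big(y,z,\frac{\lambda+\lambda'}2\Big)\le LB(T)\Big(\frac HT\Big)^r .
\]
\end{itemize}
The values $\alpha=1$ and $\alpha=2$ correspond to Lipschitz and $C^{1,1}$ dependence on $y$. For $q=\infty$ the inequalities containing $q$ are void. For $r=1$ those containing $r$ follow from convexity, $(H_4)$ and $\triangle_2$. Hence \emph{$(H_6)$ with $(r,q)=(1,\infty)$ is no restriction at all}. We set
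\begin{equation}\label{gamma}
\frac1\gamma=\frac1\alpha+\frac1r-\frac1q,\qquad
\omega_\gamma(\e)=\begin{cases}\e^\gamma&\text{if }\gamma<1,\\ \e|\log\e|&\text{if }\gamma=1,\\ \e&\text{if }\gamma>1.\end{cases}
\end{equation}

\begin{theorem}\label{upper}
Let $f$ satisfy $(H_1)$--$(H_5)$. Then
\begin{itemize}
\item[(a)] $m_\e-m_0=o(\e^{\alpha/(1+\alpha)})$ as $\e\to0$; in particular the error is $o(\e^{2/3})$ if $\alpha=2$;
\item[(b)] if also $(H_6)$ holds, then $|m_\e-m_0|\le C\omega_\gamma(\e)$ for $0<\e\le\frac12$.
\end{itemize}
\end{theorem}

The first example shows that no additional smoothness in $y$ improves on $o(\e^{2/3})$.

\begin{theorem}\label{analytic}
Let $N\ge2$, and let $\eta:(0,1)\to(0,\infty)$ satisfy $\eta(\e)\to0$ as $\e\to0$. There is a continuous integrand $f$, satisfying $(H_1)$--$(H_5)$ with $\alpha=2$, such that
\begin{itemize}
\item[(a)] each $f(\cdot,z,\lambda)$ extends holomorphically to $\{|\operatorname{Im}y|<1/20\}$, where its modulus is at most $CB(1+|\lambda|)$, with $C$ independent of $z,\lambda$;
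\item[(b)] $\displaystyle\limsup_{\e\to0}\frac{m_\e-m_0}{\eta(\e)\,\e^{2/3}}=+\infty$.
\end{itemize}
\end{theorem}

The second example matches Theorem \ref{upper}(b) for every small $\e$.

\begin{theorem}\label{exact}
Let $N\ge2$, $0<\alpha\le2$ and $1<r\le2\le q<\infty$. Assume that $\gamma\le1$ and that $B$ satisfies \eqref{index}. There are a continuous integrand $f$ satisfying $(H_1)$--$(H_6)$ and a constant $c>0$ such that
\[
m_0-m_\e\ge c\,\omega_\gamma(\e)\qquad\text{for all sufficiently small }\e .
\]
\end{theorem}

For instance, $\e|\log\e|$ is the optimal rate for integrands of quadratic growth that are Lipschitz in $y$, and uniformly convex and $C^{1,1}$ in $\lambda$. Note that nothing is assumed on the mixed derivative $D_yD_\lambda f$.

The exponent $\gamma$ arises as follows. As functions of $y$, the corrector has $a=\alpha/q$ derivatives and the flux has $b=\alpha(1-1/r)$ derivatives. The term of order $\e$ in the energy pairs the flux with the $y$-gradient of the fast corrector. Like a Young integral \cite{Yo}, this pairing is finite if $a+b>1$, which is the condition $\gamma>1$, and it may diverge otherwise. In Theorem \ref{analytic} the corrector has to oscillate rapidly in $y$ although $f$ does not. We arrange that one component of the optimal gradient records the value of $\sin2\pi y_2$, and we let $f$ oscillate in that component. Convexity tolerates oscillations of amplitude $h^2$ and wavelength $h$, which is just what a $C^{1,1}$ dependence on $y$ would allow.

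Section \ref{sec2} contains the notation, the cell problem and its dual, and a lemma comparing $m_\e$ with integrals over $Y\times Z$. Theorem \ref{upper} is proved in Section \ref{sec3}, and Theorems \ref{analytic} and \ref{exact} in Section \ref{sec4}. One computation is left to the Appendix.

\section{Notation and Preliminaries}\label{sec2}

The letters $c,C$ denote positive constants independent of $\e$ and $h$, and $p'$ is the exponent conjugate to $p\in[1,\infty]$. We regard $\T=Y\times Z$ as a torus and write $\langle\sigma,G\rangle=\iint_\T\sigma\cdot G\,dydz$. In this section and the next, $f$ satisfies $(H_1)$--$(H_6)$, possibly with $(r,q)=(1,\infty)$. In particular $f$ is continuous in all its variables. We put
\[
a=\alpha/q,\qquad b=\alpha/r'.
\]
Then $0\le a,b\le1$, $\gamma\le\alpha$ and $\alpha/\gamma=1+\alpha-a-b$. Hence $\gamma-1$ has the sign of $a+b-1$, and for $h=\e^{\gamma/\alpha}$
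\begin{equation}\label{balance}
\e h^{a-1}=h^{\alpha/r},\qquad \e h^{b-1}=h^{\alpha/q'},\qquad \e h^{a+b-1}=h^\alpha=\e^\gamma .
\end{equation}

\subsection{Orlicz spaces and smoothing in the slow variable}

Let $\|\cdot\|_B$ and $\|\cdot\|_{\tB}$ be the Luxemburg norms on $\T$. We use the following consequences of the $\triangle_2$ conditions, see \cite{RR}. The spaces $L^B(\T)$ and $L^{\tB}(\T)$ are dual to each other, up to equivalent norms. A set is bounded in $L^B$ if and only if $\iint B(|G|)$ is bounded on it, and $\iint B(|G|/\|G\|_B)=1$ for $G\ne0$. Translations form a strongly continuous group of isometries, so convolution with an integrable kernel is bounded. The same is true for $\tB$. Finally, $B(1+t)$ is comparable to $1+B(t)$.

Let $j_h$ be a standard even nonnegative mollifier on $\R^N$, supported in $\{|t|\le h\}$. We set $\tau_tG(y,z)=G(y+t,z)$ and $G_h=\int j_h(t)\tau_tG\,dt$, so that
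\begin{equation}\label{Dmoll}
\partial_{y_i}G_h=-\int\partial_ij_h(t)\,\tau_tG\,dt=-\int\partial_ij_h(t)\,(\tau_tG-G)\,dt .
\end{equation}
For $0<h\le1$ and $0\le\kappa\le2$ let
\[
\Theta_\kappa(h)=1+\int_h^1s^{\kappa-2}ds\le\frac1h .
\]

\begin{lemma}\label{march}
Let $\varphi$ be a continuous periodic map from $\R^N$ to a Banach space, whose third differences with step $s$ have norm at most $M\min\{1,|s|^\kappa\}$. Then $\|\int\partial_ij_h(t)\varphi(t)dt\|\le CM\Theta_\kappa(h)$.
\end{lemma}

\begin{proof}
Marchaud's inequality \cite[Chapter 2, Theorem 8.1]{DL} states that the first and third moduli of smoothness of a bounded uniformly continuous function on $\R$ satisfy $\mathrm w_1(h)\le Ch\int_h^\infty \mathrm w_3(s)s^{-2}ds$. Apply it to the restrictions of $\varphi$ to lines, composed with linear functionals of norm one. This gives $\|\varphi(t)-\varphi(0)\|\le CMh\Theta_\kappa(h)$ for $|t|\le h$. It remains to use $\int\partial_ij_h=0$ and $\int|\partial_ij_h|\le C/h$.
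\end{proof}

\subsection{The cell problem and its dual}

Let $\mathcal E\subset L^B(\T)^N$ be the space of fields $G=D_yv_1(y)+D_zv_2(y,z)$, with $v_1,v_2$ periodic and of mean zero in $y$ and in $z$ respectively. The operators $\Delta_z^{-1}\partial_{z_i}$ are convolutions in $z$ with integrable kernels, and
\[
v_2=\Delta_z^{-1}\dv_zG,\qquad v_1=\Delta_y^{-1}\dv_y\int_ZG\,dz .
\]
Therefore $\|v_1\|_B+\|v_2\|_B\le C\|G\|_B$, and $\mathcal E$ is closed. The functional
\[
I(G)=\iint_\T f(y,z,G)\,dydz
\]
is convex, coercive and bounded on bounded subsets of $L^B(\T)^N$, hence continuous. Let $E=D_yu_1+D_zu_2$ minimize $I$ on $\mathcal E$, and let $\mu=I(E)$. Since $\int_\Omega Dv_0=0$ in \eqref{m0}, Jensen's inequality in $x$ gives
\[
m_0=|\Omega|\,\mu .
\]
By the sum rule for subdifferentials \cite[Chapter I]{ET}, $I$ has at $E$ a subgradient $\Sigma\in L^{\tB}(\T)^N$ that annihilates $\mathcal E$. We call it the flux. With $\overline\Sigma=\int_Z\Sigma\,dz$ we have $\dv_z\Sigma=0$ and $\dv_y\overline\Sigma=0$. The skew-symmetric matrix
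\[
S_{ij}=\Delta_z^{-1}(\partial_{z_j}\Sigma_i-\partial_{z_i}\Sigma_j)\in L^{\tB}(\T)
\]
satisfies $\dv_zS=\Sigma-\overline\Sigma$, the divergence being taken in the second index.

Let $f^*$ be the conjugate of $f$ in $\lambda$. It is continuous, and $-c_2\le f^*(y,z,\sigma)\le c_1\tB(|\sigma|/c_1)$. By Rockafellar's theorem \cite{Ro}, for $\sigma\in L^{\tB}(\T)^N$,
\begin{equation}\label{Istar}
I^*(\sigma):=\iint_\T f^*(y,z,\sigma)\,dydz=\sup_{G\in L^B(\T)^N}\big(\langle\sigma,G\rangle-I(G)\big),
\end{equation}
and $I^*$ is continuous. If $\sigma$ ranges in a bounded set, the supremum may be restricted to a fixed bounded set. Indeed Young's inequality and $(H_4)$ give $\langle\sigma,G\rangle-I(G)\le C-\frac{c_1}2\iint B(|G|)$, whereas $G=0$ gives a value at least $-c_2$. We define
\begin{align}
J(G)&=I(G)-\mu-\langle\Sigma,G\rangle,\label{J}\\
J^*(\sigma)&=I^*(\sigma)+\mu-\langle\sigma,E\rangle=\sup_G\big(\langle\sigma-\Sigma,G-E\rangle-J(G)\big).\label{Jstar}
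\end{align}
Both functionals are convex and nonnegative, and $J(E)=J^*(\Sigma)=0$.

\subsection{From the torus to the domain}

Put $\nabla_\e=D_y+\e^{-1}D_z$. The next lemma averages over shifts, in the spirit of Zhikov's method \cite{ZP}, and so needs no traces of nonsmooth functions at $(x/\e,x/\e^2)$.

\begin{lemma}\label{transfer}
Let $0<\e\le1$.
\begin{itemize}
\item[(i)] If $\|v\|_B+\|\nabla_\e v\|_B\le M$, then $m_\e\le|\Omega|I(\nabla_\e v)+C_M\e^{\alpha_1}$.
\item[(ii)] If $\|\sigma\|_{\tB}\le M$ and $\nabla_\e\cdot\sigma=0$, then $m_\e\ge-|\Omega|I^*(\sigma)-C_M\e^{\alpha_1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Mollifying in $(y,z)$, we may assume that $v$ and $\sigma$ are smooth. For $s\in Z$ let $\pi_s(x)=(x/\e+\e s,\,x/\e^2)$. If $g\ge0$ is continuous on $\T$ and $A\subset\Omega$ is open, the substitution $x'=x+\e^2s$ gives
\[
\int_Z\int_Ag\circ\pi_s\,dxds=\int_Z\int_{A+\e^2s}g\Big(\frac{x'}\e,\frac{x'}{\e^2}-s\Big)dx'ds .
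\]
Let $A^-$ be the union of the cubes $\e(k+Y)$, $k\in\mathbb Z^N$, contained in all the sets $A+\e^2s$, and $A^+$ the union of those that meet at least one of them. Integrating first in $s$, we see that the last integral lies between $|A^-|\iint g$ and $|A^+|\iint g$. Let $\Omega_\e=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<\e\}$. Since $\partial\Omega$ is Lipschitz, we obtain for every continuous $g$
\begin{equation}\label{average}
\Big|\int_Z\int_\Omega g\circ\pi_s-|\Omega|\iint_\T g\Big|+\int_Z\int_{\Omega_\e}|g|\circ\pi_s\le C\e\iint_\T|g| .
\end{equation}
Moreover, by $(H_5)$,
\begin{equation}\label{shift}
|f(x/\e,x/\e^2,\lambda)-f(\pi_s(x),\lambda)|\le C\e^{\alpha_1}B(1+|\lambda|).
\end{equation}

For (i), test \eqref{me} with $\min\{\e,\operatorname{dist}(x,\partial\Omega)\}\,v(\pi_s(x))$. The gradient of this function equals $(\nabla_\e v)\circ\pi_s$ a.e.\ outside $\Omega_\e$, and has length at most $(|v|+|\nabla_\e v|)\circ\pi_s$ in $\Omega_\e$. Average over $s$ and use \eqref{shift}, $(H_4)$ and \eqref{average}.

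For (ii), let $u_\e$ be the minimizer in \eqref{me}. By $(H_4)$, $\int_\Omega B(1+|Du_\e|)\le C$. The field $\sigma\circ\pi_s$ is divergence free, so $\int_\Omega(\sigma\circ\pi_s)\cdot Du_\e=0$. Fenchel's inequality and \eqref{shift} yield
\[
m_\e\ge-\int_\Omega f^*(\pi_s(x),\sigma(\pi_s(x)))\,dx-C\e^{\alpha_1}.
\]
Average over $s$ and use \eqref{average} again.
\end{proof}

\section{Error estimates for convex energies with nonstandard growth}\label{sec3}

We first express $(H_6)$ in terms of norms. A power with exponent zero is understood to equal $1$.

\begin{lemma}\label{norms}
For $G,R$ in a bounded subset of $L^B(\T)^N$ and $\sigma,R^*$ in a bounded subset of $L^{\tB}(\T)^N$,
\begin{align}
J(G+R)&\le2J(G)+C\|R\|_B^r,&J^*(\sigma+R^*)&\le2J^*(\sigma)+C\|R^*\|_{\tB}^{q'},\label{smooth}\\
\|G-E\|_B&\le CJ(G)^{1/q},&\|\sigma-\Sigma\|_{\tB}&\le CJ^*(\sigma)^{1/r'}.\label{convex}
\end{align}
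\end{lemma}

\begin{proof}
Let $G\ne G'$ lie in a bounded set. Put $H=|G-G'|$, $T=1+|G|+|G'|$ and $k=\|H\|_B$, so that $\iint B(H/k)=1$ and $\iint B(T)\le C$. Distinguishing whether $H/k\le T$ or not, we get from \eqref{index}
\[
B(T)(H/T)^r\le k^r\big(B(T)+LB(H/k)\big).
\]
If $q<\infty$ and $0<\delta<1$, distinguishing whether $H/k\le\delta T$ or not, we get
\[
B(H/k)\le\delta B(T)+L(\delta k)^{-q}B(T)(H/T)^q .
\]
Integrate both inequalities, with $\delta$ so small that $\delta\iint B(T)\le\frac12$. Since $J-I$ is affine, $(H_6)$ gives
\begin{equation}\label{mid}
c\|G-G'\|_B^q\le J(G)+J(G')-2J\Big(\frac{G+G'}2\Big)\le C\|G-G'\|_B^r .
\end{equation}
Here and below, terms of the form $c\|\cdot\|_B^q$ are replaced by $0$ if $q=\infty$.

Recall that $J\ge0$ and $J(E)=0$. Applied to the pair $G\pm R$, \eqref{mid} gives the first inequality in \eqref{smooth}. Applied to the pair $G,E$, with midpoint $\widehat G$, it gives $J(G)\ge2J(\widehat G)+c\|G-E\|_B^q$. This implies the first inequality in \eqref{convex}, which is trivial for $q=\infty$. It also implies
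\begin{align*}
\langle\sigma+R^*-\Sigma,G-E\rangle-J(G)&\le2\big(\langle\sigma-\Sigma,\widehat G-E\rangle-J(\widehat G)\big)+\langle R^*,G-E\rangle-c\|G-E\|_B^q\\
&\le2J^*(\sigma)+C\|R^*\|_{\tB}^{q'}.
\end{align*}
The supremum in \eqref{Jstar} can be taken over a bounded set, so the second inequality in \eqref{smooth} follows. Finally let $r>1$. Since $J(E+R)\le C\|R\|_B^r$, we have $J^*(\sigma)\ge cs\|\sigma-\Sigma\|_{\tB}-Cs^r$ for $0\le s\le1$. Taking for $s$ a small multiple of $\|\sigma-\Sigma\|_{\tB}^{1/(r-1)}$ gives the second inequality in \eqref{convex}, which is trivial for $r=1$.
\end{proof}

Next we compare $E$ and $\Sigma$ with their translates. Deriving fractional regularity from such a comparison of energies is a known technique, see \cite{Sav,San}.

\begin{proposition}\label{reg}
For $0<h\le1$,
\begin{gather}
J(E_h)+J^*(\Sigma_h)\le Ch^\alpha,\label{r1}\\
\|D_y(u_2)_h\|_B\le C\Theta_a(h),\qquad\|\dv_yS_h\|_{\tB}\le C\Theta_b(h),\label{r2}\\
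|\langle\Sigma,D_y(u_2)_h\rangle|+|\langle\dv_yS_h,E\rangle|\le C\Theta_{a+b}(h).\label{r3}
\end{gather}
\end{proposition}

\begin{proof}
A change of variables and $(H_5)$ show that, for $G$ in a bounded set,
\begin{equation}\label{second}
|I(\tau_tG)+I(\tau_{-t}G)-2I(G)|\le C|t|^\alpha .
\end{equation}
Since $\tau_{\pm t}E\in\mathcal E$, we have $J(\tau_{\pm t}E)=I(\tau_{\pm t}E)-\mu\ge0$. Hence $J(\tau_tE)\le C|t|^\alpha$.

Put $\Sigma^t=\frac12(\tau_t\Sigma+\tau_{-t}\Sigma)$, which annihilates $\mathcal E$. From \eqref{second} and $J(\tau_{\pm t}G)\ge0$ we get $I(G)\ge\mu+\langle\Sigma^t,G\rangle-C|t|^\alpha$ on bounded sets. By \eqref{Istar}, $J^*(\Sigma^t)\le C|t|^\alpha$. As $j_h$ is even, $\Sigma_h=\int j_h(t)\Sigma^tdt$, and \eqref{r1} follows from Jensen's inequality.

Observe that $(\tau_t-1)^2\Sigma=2\tau_t(\Sigma^t-\Sigma)$. The maps $E\mapsto u_2$ and $\Sigma\mapsto S$ are bounded and commute with $\tau_t$. Therefore \eqref{convex} gives
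\begin{align*}
\|(\tau_t-1)E\|_B+\|(\tau_t-1)u_2\|_B&\le C\min\{1,|t|^a\},\\
\|(\tau_t-1)^2\Sigma\|_{\tB}+\|(\tau_t-1)^2S\|_{\tB}&\le C\min\{1,|t|^b\}.
\end{align*}
Lemma \ref{march}, applied to $t\mapsto\tau_tu_2$ and $t\mapsto\tau_tS$, and \eqref{Dmoll} now yield \eqref{r2}. The third difference with step $s$ of the function $t\mapsto\langle\Sigma_i,\tau_tu_2\rangle$ equals
\[
\langle(\tau_{-s}-1)^2\Sigma_i,\ \tau_t(\tau_s-1)u_2\rangle ,
\]
so its modulus is at most $C\min\{1,|s|^{a+b}\}$. The same bound holds for $t\mapsto\langle\tau_tS_{ij},E_i\rangle$. Lemma \ref{march} and \eqref{Dmoll} give \eqref{r3}.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

Let $\e\le h\le1$. As in the linear theory \cite{NSX}, we smooth the correctors in the slow variable only. Set
\[
v=(u_1)_h+\e(u_2)_h,\qquad\sigma=\overline\Sigma_h+\dv_zS_h+\e\dv_yS_h .
\]
Then
\[
\nabla_\e v=E_h+R,\quad R=\e D_y(u_2)_h,\qquad\sigma=\Sigma_h+R^*,\quad R^*=\e\dv_yS_h .
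\]
Since $\sigma=\overline\Sigma_h+\e\nabla_\e\cdot S_h$ with $S_h$ skew-symmetric and $\dv_y\overline\Sigma_h=0$, we have $\nabla_\e\cdot\sigma=0$. By \eqref{r2} and $\e\le h$, the norms of $v$, $R$ and $R^*$ are bounded. Using \eqref{J}, \eqref{Jstar}, the identities $\langle\Sigma,E_h\rangle=\langle\Sigma_h,E\rangle=0$, and then \eqref{smooth} and \eqref{r1}, we obtain
\begin{align*}
I(\nabla_\e v)-\mu&=J(E_h+R)+\langle\Sigma,R\rangle\le Ch^\alpha+C\|R\|_B^r+|\langle\Sigma,R\rangle|,\\
I^*(\sigma)+\mu&=J^*(\Sigma_h+R^*)+\langle R^*,E\rangle\le Ch^\alpha+C\|R^*\|_{\tB}^{q'}+|\langle R^*,E\rangle| .
\end{align*}
Lemma \ref{transfer} then gives
\begin{equation}\label{master}
|m_\e-m_0|\le C\Big(\e^{\alpha_1}+h^\alpha+\|R\|_B^r+\|R^*\|_{\tB}^{q'}+|\langle\Sigma,R\rangle|+|\langle R^*,E\rangle|\Big).
\end{equation}

\begin{proof}[Proof of (a)]
Take $(r,q)=(1,\infty)$. By \eqref{Dmoll} and the continuity of translations, the last four terms in \eqref{master} are at most $\e h^{-1}o(1)$ as $h\to0$. Fix $\delta\in(0,1)$ and let $h=\delta\e^{1/(1+\alpha)}$, which exceeds $\e$ when $\e$ is small. Since $\alpha_1>\alpha/(1+\alpha)$,
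\[
\limsup_{\e\to0}\e^{-\alpha/(1+\alpha)}|m_\e-m_0|\le C\delta^\alpha ,
\]
with $C$ independent of $\delta$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of (b)]
Take $h=\e^{\gamma/\alpha}\ge\e$. By \eqref{master}, \eqref{r2} and \eqref{r3},
\[
|m_\e-m_0|\le C\Big(\e^{\alpha_1}+\e^\gamma+(\e\Theta_a(h))^r+(\e\Theta_b(h))^{q'}+\e\Theta_{a+b}(h)\Big).
\]
The first two terms are at most $C\omega_\gamma(\e)$. So is the last one, by \eqref{balance} and because $a+b-1$ has the sign of $\gamma-1$. If $a<1$, then $(\e\Theta_a(h))^r\le C\e^\gamma$ by \eqref{balance}. If $a=1$, this term is at most $C(\e|\log\e|)^r$. That is $O(\e)$ when $r>1$, while for $r=1$ we have $b=0$ and $\gamma=1$. The term containing $\Theta_b$ is treated in the same way, with $q'$ in place of $r$.
\end{proof}

\begin{remark}
Let $f=1+A(y,z)|\xi+\lambda|^p$, with $1<p<\infty$ and $A$ periodic, positive, continuous, and $C^{1,1}$ in $y$ uniformly in $z$. Then $(H_6)$ holds with $B(t)=t^p$, $r=\min\{p,2\}$ and $q=\max\{p,2\}$. Here $1/\gamma=\frac12+|\frac12-\frac1p|<1$, so the error is $O(\e)$ for every $p$.
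\end{remark}

\section{Optimality of the rates}\label{sec4}

In this section $N\ge2$ and $\Phi(t)=\sqrt{1+t^2}-1$. We have
\begin{equation}\label{Phi}
\Phi(t)=\max_{|s|\le1}\big(st-1+\sqrt{1-s^2}\big),\qquad\text{hence}\qquad s|t|\le\Phi(t)+s^2\quad(0\le s\le1).
\end{equation}
We shall also use that the integral over $\Omega$ of a bounded periodic function $g$, whose period cell has diameter $O(\e)$, differs from $|\Omega|$ times its mean by $O(\e\sup|g|)$.

\subsection{Proof of Theorem \ref{analytic}}

The cell $Z$ will contain a sequence of slabs, the $k$-th of which is responsible for one value $\e=h_k^3$. Each slab contains two stiff layers, on which $|\lambda_2|$ is penalized linearly. The optimal difference between the values of the corrector on these layers oscillates in $y_2$ with wavelength of order $h_k$. Following the oscillation costs about $\e/h_k$, and ignoring it costs about $h_k^2$. The numbers $h_k\in(0,1)$ will be chosen last.

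\medskip\noindent\emph{Step 1: the corrector.}
For $k\ge1$ let $V_k=(2^{-k-1},2^{-k})$. For $z_1\in[-\frac12,\frac12]$ let $d(z_1)\le1$ be the distance from $z_1$ to the complement of $\bigcup_kV_k$. All functions of $z_1$ are extended periodically. Fix in $V_k$ four disjoint closed intervals $I_1<I_2<I_3<I_4$ and choose $\beta_k,\chi_k,\zeta_k\in C_c^\infty(V_k)$ such that
\begin{itemize}
\item $\beta_k$ vanishes to the left of $I_1$ and to the right of $I_3$, and is a positive constant between these two intervals;
\item $\chi_k$ has the same properties with respect to $I_2$ and $I_4$;
\item $\zeta_k$ vanishes on $I_1\cup I_3$ and equals a constant $\ell_k\in(0,1]$ on $I_2\cup I_4$.
\end{itemize}
Multiplying first $\zeta_k$ and then $\beta_k,\chi_k$ by small positive numbers, we may assume that
\begin{equation}\label{small}
|\beta_k|+|\beta_k'|+|\zeta_k|+|\zeta_k'|+|\chi_k'|\le d,\qquad|\chi_k'|\le\ell_k^2 .
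\end{equation}
By construction,
\begin{equation}\label{pk}
\beta_k'\zeta_k=0,\qquad\int_{V_k}\beta_k\zeta_k'=0,\qquad p_k:=\int_{V_k}\beta_k\chi_k'>0 .
\end{equation}
Write $\theta=\sin2\pi y_2$ and $\psi=\cos2\pi z_2$. Define
\[
U(y,z)=\theta\,\zeta_k(z_1)\frac{\sin2\pi z_2}{2\pi}+\chi_k(z_1)\sin\frac\theta{h_k}\qquad\text{if }z_1\in V_k,
\]
and $U=0$ if $d(z_1)=0$. The field $E=D_zU$ belongs to $\mathcal E$, is continuous, and satisfies $|E|\le d$. Only its first two components can be nonzero. For $z_1\in V_k$ they are
\[
E_1=A_k+\chi_k'\sin\frac\theta{h_k},\qquad E_2=\theta\zeta_k\psi,\qquad\text{where }A_k=\theta\,\zeta_k'\,\frac{\sin2\pi z_2}{2\pi}.
\]

Fix a smooth $\vartheta:\R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put
\[
\phi_k(z,t)=\chi_k'(z_1)\,\vartheta(t)\sin\frac t{\ell_kh_k\psi}\quad\text{if }\psi\ne0,\qquad\phi_k(z,t)=0\quad\text{if }\psi=0 .
\]
Then $|\phi_k|\le1$. Recall that $\zeta_k=\ell_k$ wherever $\chi_k'\neq0$. By \eqref{small} there is an absolute constant $K\ge1$ such that, for $z_1\in V_k$ and $\psi\ne0$,
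\begin{equation}\label{phik}
E_1=A_k+\phi_k(z,E_2),\qquad|\partial_t^i\phi_k|\le K(h_k|\psi|)^{-i}\quad(i=1,2).
\end{equation}
Thus the rapidly oscillating part of $E_1$ is a function of $z$ and $E_2$ alone.

\medskip\noindent\emph{Step 2: the integrand.}
Let $Q(t)=t^2$ for $0\le t\le1$ and $Q(t)=3t-3+1/t$ for $t\ge1$. Then $Q(|\lambda|)$ is strictly convex and has linear growth. Set
\[
f(y,z,\lambda)=1+(B+Q)\big((|\lambda|-d)_+\big)+32K\,\Phi(\lambda_2-E_2)+g(y,z,\lambda),
\]
where $g=0$ if $d(z_1)=0$, while for $z_1\in V_k$
\begin{align*}
g={}&|\beta_k'|\,|\lambda_2|+d\,h_k^2\psi^2\,\Phi\big(\lambda_1-A_k-\phi_k(z,\lambda_2)\big)\\
&+d\,e^{-1/h_k}\big(Q(|\lambda|)-2E\cdot\lambda+E\cdot E\big).
\end{align*}
The last bracket is the difference between $Q(|\lambda|)$ and its tangent plane at $E$. Hence all the terms of $f-1$ are nonnegative and vanish at $\lambda=E$. It follows that $m_0=|\Omega|$.

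Conditions $(H_3)$ and $(H_4)$ hold because $B\in\triangle_2$ and all the other terms have at most linear growth. The factor $\psi^2$ makes $f$ continuous where $\psi=0$, and the bound $g\le Cd(1+|\lambda|)$ makes it continuous where $d=0$.

We check $(H_2)$. If $d=0$, then $f$ is the sum of $Q(|\lambda|)$ and a convex function. If $z_1\in V_k$, then by \eqref{Phi} the sum of the two terms containing $\Phi$ is a maximum, over $|s|\le1$, of functions of the form
\[
32K\,\Phi(\lambda_2-E_2)-s\,d\,h_k^2\psi^2\phi_k(z,\lambda_2)+\text{an affine function of }\lambda .
\]
Each of these is convex. Indeed the second derivative of the middle term vanishes for $|\lambda_2|>2$ and has modulus at most $K$ by \eqref{phik}, while $\Phi''\ge1/32$ on $[-3,3]$. The remaining terms of $f$ are convex, and the last term of $g$ is strictly convex.

The integrand depends on $y$ only through $\theta$. If $|\operatorname{Im}y_2|<1/20$, then $|\theta|\le2$ and $|\operatorname{Im}\theta|\le\frac12$. The arguments of $\Phi$ are affine in $\theta$ with real coefficients and slope of modulus at most $1$. So they stay in the strip $|\operatorname{Im}t|\le\frac12$, where $\Phi$ is holomorphic and $|\Phi(t)|\le2+|t|$. The function $\sin(\theta/h_k)$ occurs only in the last term of $g$, which is a polynomial of degree two in it, and $|\sin(\theta/h_k)|^2\le e^{1/h_k}$. This proves (a). Cauchy's estimates give $(H_5)$ with $\alpha=2$.

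\medskip\noindent\emph{Step 3: affine minorants.}
Fix $k$ and write $h=h_k$, $\beta=\beta_k$. From now on, constants do not depend on the sequence $(h_j)$. Assume $h\le1/K$ and let $0<\delta\le1$. We claim that if $\sigma=(\sigma_1,\sigma_2,0,\dots,0)$ satisfies
\begin{equation}\label{adm}
|\sigma_1|\le\delta h^2\psi^2|\beta(z_1)|,\qquad|\sigma_2|\le|\beta'(z_1)|,
\end{equation}
then for all $y$ and $\lambda$
\begin{equation}\label{minor}
f(y,z,\lambda)-1\ge\sigma\cdot\lambda-\sigma_1E_1-2K^2\delta^2h^2 .
\end{equation}
First, $\sigma_2\lambda_2\le|\beta'||\lambda_2|$. If $\sigma_1=0$ this is enough. Otherwise $z_1\in V_k$ and $\psi\ne0$. Put $t=\lambda_1-A_k-\phi_k(z,\lambda_2)$. By \eqref{phik}, $|\lambda_1-E_1|\le|t|+K|\lambda_2-E_2|/(h|\psi|)$. Using $|\beta|\le d\le1$ and \eqref{Phi}, we get
\begin{align*}
\sigma_1(\lambda_1-E_1)&\le d\,h^2\psi^2\,\delta|t|+K\delta h|\lambda_2-E_2|\\
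&\le d\,h^2\psi^2\Phi(t)+\Phi(\lambda_2-E_2)+(1+K^2)\delta^2h^2 ,
\end{align*}
and \eqref{minor} follows.

\medskip\noindent\emph{Step 4: a divergence free field.}
Let $\e=h^3$ and
\[
w(s)=\cos^2(2\pi s)\,\sin\frac{\sin2\pi s}h,\qquad W(x_2)=\int_0^{x_2}\cos^2\Big(\frac{2\pi s}{\e^2}\Big)w\Big(\frac s\e\Big)ds .
\]
We claim that $|W(x_2)|\le C_1h^4$ on $\Omega$. The function $w$ is odd and $1$-periodic, so its primitive is periodic. This primitive is $O(h)$, by an integration by parts in
\[
w(s)=-\frac h{2\pi}\cos(2\pi s)\,\frac d{ds}\cos\frac{\sin2\pi s}h .
\]
Now write $\cos^2(2\pi s/\e^2)=\frac12+\frac12\cos(4\pi s/\e^2)$. The constant contributes $O(\e h)=O(h^4)$ to $W$. In the other part we integrate by parts twice. Since $|w'|\le C/h$, $|w''|\le C/h^2$ and $\Omega$ is bounded, its contribution is $O(\e^2+\e^3/h+\e^2/h^2)=O(h^4)$. The claim is proved.

The smooth field
\[
\sigma(x)=\delta h^2\Big(-\beta\Big(\frac{x_1}{\e^2}\Big)W'(x_2),\ \frac1{\e^2}\beta'\Big(\frac{x_1}{\e^2}\Big)W(x_2),\ 0,\dots,0\Big)
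\]
is divergence free. As $h^2\e^{-2}h^4=1$, it satisfies \eqref{adm} at $z=x/\e^2$ for all $x\in\Omega$, provided $\delta\le1/C_1$. We insert $\lambda=Du_\e(x)$ in \eqref{minor}, where $u_\e$ is the minimizer in \eqref{me}, and integrate. Since $\int_\Omega\sigma\cdot Du_\e=0$,
\begin{equation}\label{low}
m_\e-m_0\ge\delta h^2\int_\Omega W'(x_2)\,(\beta E_1)\Big(\frac x\e,\frac x{\e^2}\Big)dx-2K^2\delta^2h^2|\Omega| .
\end{equation}
The function under the integral sign is bounded by $1$ and depends on $x_1$ only through $z_1=x_1/\e^2$. By \eqref{pk}, the mean of $\beta E_1$ in $z_1$ is $p_k\sin(\theta/h)$. Decompose $\Omega$, up to a set of measure $O(\e^2)$, into cubes of side $\e^2$. On each of them $w(y_2)\sin(\theta/h)$, evaluated at $y_2=x_2/\e$, has oscillation $O(\e/h)$, and $\cos^2(2\pi x_2/\e^2)$ has mean $\frac12$. Averaging then in $y_2$, we find that the integral in \eqref{low} equals
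\[
\frac{p_k|\Omega|}2\int_0^1\cos^2(2\pi s)\sin^2\frac{\sin2\pi s}h\,ds+O(\e/h)=\frac{p_k|\Omega|}8+O(h).
\]
For the last equality, write $\sin^2u=\frac12-\frac12\cos2u$ and integrate by parts as above.

Choose $\delta=\delta_k=\min\{1,\,1/C_1,\,p_k/(40K^2)\}$. For $h$ below a threshold depending only on $k$ and $\Omega$, the integral in \eqref{low} is at least $p_k|\Omega|/10$. Hence
\[
m_\e-m_0\ge b_k\,\e^{2/3}\quad\text{for }\e=h_k^3,\qquad b_k=\delta_kp_k|\Omega|/20 .
\]
The number $b_k>0$ does not depend on $(h_j)$. We may therefore choose $h_k<1/k$ below that threshold and so small that $\eta(h_k^3)\le b_k/k$. This proves (b).\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{exact}}

Here the corrector and the flux will be lacunary series, of the kind used by Young \cite{Yo} to show that his integration theorem fails at the endpoint. They are rougher than $f$ is allowed to be. We therefore insert them in $f$ after smoothing them at a scale that depends on the gradient.

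Let $1<p\le2$ be such that $\kappa=\alpha/p'<1$, and let $\operatorname{tr}$ stand for either $\sin$ or $\cos$. For $y,t,\xi\in\R$ and $\rho\ge0$ set
\begin{gather*}
X(y,\rho)=\sum_{k\ge0}2^{-k\kappa}e^{-2^k\rho}\operatorname{tr}(2\pi2^ky),\qquad P(y,t)=|t|^p+\xi\,t\,X(y,|t|^{p/\alpha}).
\end{gather*}
Given $M>0$, set also $P^\sharp(y,l)=\max_{|t|\le M}(tl-P(y,t))$ for $l\in\R$. The following statement is proved in the Appendix.

\begin{proposition}\label{block}
There is $\nu_0>0$ such that, uniformly for $|\xi|\le\nu_0$:
\begin{itemize}
\item[(i)] $P(y,\cdot)$ is $C^1$, $P(y,0)=0$, $\partial_tP(y,0)=\xi X(y,0)$, and $c|t|^{p-2}\le\partial_t^2P\le C|t|^{p-2}$ for $t\ne0$;
\item[(ii)] the first and second differences of $P(\cdot,t)$ with step $s$ have modulus at most $C|s|^{\alpha_1}(1+|t|^p)$ and $C|s|^\alpha$ respectively;
\item[(iii)] those of $P^\sharp(\cdot,l)$ have modulus at most $C_M|s|^{\alpha_1}$ and $C_M|s|^\alpha$ respectively.
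\end{itemize}
\end{proposition}

\noindent\emph{Step 1: the integrand.}
Under the assumptions of Theorem \ref{exact}, $a,b>0$ and $a+b\le1$. So the proposition applies with $p=q'$, $\kappa=a$ and with $p=r$, $\kappa=b$. Put
\[
w(s)=\sum_{k\ge0}2^{-ka}\sin(2\pi2^ks),\qquad\widetilde w(s)=\sum_{k\ge0}2^{-kb}\cos(2\pi2^ks).
\]
Take $\nu_0\le1$ valid in both cases and with $\nu_0\sup|w|\le1$. Let $0<\nu\le\nu_0$; the constants below do not depend on $\nu$. Define
\begin{align*}
f_1(y,z,\lambda_1)&=P^\sharp(y_2,\lambda_1)&&\text{with }p=q',\quad\operatorname{tr}=\sin,\quad\xi=\nu\cos2\pi z_1,\\
f_2(y,z,\lambda_2)&=P(y_2,\lambda_2)&&\text{with }p=r,\quad\operatorname{tr}=\cos,\quad\xi=-\nu_0\sin2\pi z_1 .
\end{align*}
In the first line, $M$ is so large that $\pm\partial_tP(y_2,\pm M)>4$ for all $y_2$ and all $|\xi|\le\nu_0$. Let $\Gamma(t)=0$ for $t\le1$ and $\Gamma(t)=\int_1^t(t-s)B(s)s^{-2}ds$ for $t\ge1$. We set
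\[
f=c_0+f_1+f_2+\sum_{i=3}^N\Phi(\lambda_i)+\Gamma(|\lambda|),
\]
with a constant $c_0$ such that $c_0+f_2\ge1$. This function is continuous and periodic. With $e_1,e_2$ the first two coordinate vectors, let
\[
E=\nu\,w(y_2)\cos(2\pi z_1)\,e_1,\qquad\Sigma=-\nu_0\,\widetilde w(y_2)\sin(2\pi z_1)\,e_2 .
\]
By Proposition \ref{block}(i), the function $P$ that defines $f_1$ vanishes at $t=0$ and is at least $E_1t+c|t|^{q'}$. From this, and from (i) for $f_2$, we obtain
\begin{equation}\label{f12}
0\le f_1\le C|\lambda_1-E_1|^q,\qquad0\le f_2-\Sigma_2\lambda_2\le C|\lambda_2|^r .
\end{equation}
Thus $f\ge c_0+\Sigma\cdot\lambda$ and $f(y,z,E)=c_0$. Moreover $E\in\mathcal E$, and $\Sigma$ annihilates $\mathcal E$ because $\dv_z\Sigma=0$ and $\int_Z\Sigma\,dz=0$. Therefore $m_0=c_0|\Omega|$.

\medskip\noindent\emph{Step 2: the hypotheses.}
By \eqref{index} and $r>1$, we have $\Gamma'(t)\le CB(t)/t$ for $t\ge1$ and $\Gamma'(t)\ge cB(t)/t$ for $t\ge2$. So $1+\Gamma(t)$ is comparable to $B(1+t)$. The function $\Gamma(|\lambda|)$ is convex and locally $C^{1,1}$. The eigenvalues of its Hessian are at most $CB(1+|\lambda|)(1+|\lambda|)^{-2}$, and are comparable to this quantity when $|\lambda|\ge2$. Since $t^r\le CB(t)$ for $t\ge1$, conditions $(H_4)$ and $(H_5)$ follow from \eqref{f12} and Proposition \ref{block}(ii),(iii).

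It remains to check $(H_6)$, which implies $(H_2)$. Let $H,T$ be as there. We call the middle expression in $(H_6)$ the defect. It is additive, and it is nonnegative for each summand of $f$. By Proposition \ref{block}(i), $\partial_{\lambda_1}f_1$ is the inverse function of $\partial_tP$, truncated at $\pm M$, so it is bounded and Lipschitz.

For the upper bound, the defects of $f_1$ and of $\Phi(\lambda_i)$ are at most $C\min\{H,H^2\}\le CH^r$. The same bound $CH^r$ holds for $f_2$, whose derivative is $(r-1)$-H\"older. Also $H^r\le CB(T)(H/T)^r$. The defect of $\Gamma(|\lambda|)$ is at most $CB(T)(H/T)^2$, which suffices since $r\le2$. This follows from the growth of $\Gamma$ if $H\ge T/4$. If $H<T/4$ it follows from the Hessian bound, because then $T/4\le1+|\cdot|\le T$ on the segment $[\lambda,\lambda']$.

For the lower bound, suppose $|\lambda|\ge|\lambda'|$. If $|\lambda|\ge4$, the quarter of the segment next to $\lambda$ lies in $\{|\cdot|\ge|\lambda|/2\}$. So the defect of $\Gamma(|\lambda|)$ is at least $cB(T)(H/T)^2\ge cB(T)(H/T)^q$. If $|\lambda|<4$, then $T\le9$, and the summand depending on $\lambda_i$, $i\ge2$, has defect at least $c|\lambda_i-\lambda_i'|^2$. On $[-4,4]$ the function $\partial_{\lambda_1}f_1$ is the inverse of a $(q'-1)$-H\"older function, by the choice of $M$. Hence it increases by at least $cs^{q-1}$ on every subinterval of length $s$, and the defect of $f_1$ is at least $c|\lambda_1-\lambda_1'|^q$. The total defect is thus at least $cH^q$, as required.

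\medskip\noindent\emph{Step 3: a competitor.}
Choose $n\in\mathbb N$ so that $h=2^{-n}$ satisfies $h\le\e^{\gamma/\alpha}<2h$. Let $w_n$ be the sum of the terms of $w$ with $k\le n$. Then $|w-w_n|\le Ch^a$ and $|w_n'|\le Ch^{a-1}$. Put
\[
v(x)=\frac{\nu\e^2}{2\pi}\,w_n\Big(\frac{x_2}\e\Big)\sin\frac{2\pi x_1}{\e^2}.
\]
Evaluating $E$ and $\Sigma$ at $(x/\e,x/\e^2)$ and using \eqref{balance}, we have
\[
|\partial_1v-E_1|\le C\nu h^{\alpha/q},\qquad|\partial_2v|\le C\nu\e h^{a-1}\le C\nu h^{\alpha/r}.
\]
For small $\nu$ we have $|Dv|\le1$, and \eqref{f12} gives
\[
f(x/\e,x/\e^2,Dv)\le c_0+\Sigma_2\,\partial_2v+C\nu^rh^\alpha .
\]
The bounded function $\Sigma_2\,\partial_2v$ is the product of an $\e^2$-periodic function of $x_1$ and an $\e$-periodic function of $x_2$. Its mean is
\[
-\frac{\nu\nu_0\e}{4\pi}\int_0^1\widetilde w\,w_n'\,ds=-\frac{\nu\nu_0\e}4\sum_{k=0}^n2^{k(1-a-b)} .
\]
Multiplying $v$ by $\min\{1,\operatorname{dist}(x,\partial\Omega)/\e\}$ keeps its gradient bounded and changes the energy by $O(\e)$. Consequently
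\begin{equation}\label{gain}
m_\e-m_0\le-c\,\nu\,\e\sum_{k=0}^n2^{k(1-a-b)}+C\nu^r\e^\gamma+C\e .
\end{equation}
If $\gamma<1$, the term $k=n$ alone contributes $-c\nu\e h^{a+b-1}\le-c\nu\e^\gamma$. Since $r>1$, we can fix $\nu$ so small that $C\nu^r\le c\nu/2$, and the assertion follows for small $\e$. If $\gamma=1$, the sum in \eqref{gain} equals $n+1\ge c|\log\e|$ and the other terms are $O(\e)$. This completes the proof.\ \rule{0.5em}{0.5em}

\begin{remark}
If $N\ge2$, $\gamma<1$ and \eqref{index} holds, the exponent $\gamma$ cannot be increased when $r=1$ or $q=\infty$ either. Indeed, the $\triangle_2$ conditions give \eqref{index} for all $r$ close to $1$ and all large finite $q$. Moreover $(H_6)$ becomes stronger when $r$ increases or $q$ decreases. So Theorem \ref{exact} provides admissible integrands with exponents arbitrarily close to $\gamma$. In particular, the exponent $\alpha/(1+\alpha)$ in Theorem \ref{upper}(a) is optimal for every $\alpha\in(0,2]$.
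\end{remark}

\begin{remark}
The order $\e$ cannot be improved in general. If $\Omega=(0,1)^N$ and $f=f_0(\lambda)+1+\sin2\pi y_1$ with $f_0$ admissible, then $m_\e-m_0=\frac\e{2\pi}(1-\cos\frac{2\pi}\e)$. The only triples $(\alpha,r,q)$ with $\gamma=1$ not covered by Theorem \ref{exact} are $(2,1,2)$ and $(2,2,\infty)$. For these two we do not claim that the logarithm is necessary.
\end{remark}

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{block}]
Write $\mathcal D=\rho\,\partial_\rho$. Since $0<\kappa<1$, termwise differentiation gives, for $\rho>0$ and $1\le i+j\le2$,
\begin{equation}\label{A1}
|\partial_y^i\mathcal D^jX|\le C\sum_{k\ge0}2^{k(i-\kappa)}(2^k\rho)^{\min\{j,1\}}e^{-2^k\rho/2}\le C\rho^{\kappa-i}.
\end{equation}
The $k$-th coefficients of $X$ and $\mathcal DX$ are $O(2^{-k\kappa})$, so both functions are $\kappa$-H\"older in $y$, uniformly in $\rho$. Let $\delta_s$ denote the difference in $y$ with step $s$. It follows that
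\begin{align}
|\delta_sX|+|\delta_s\mathcal DX|&\le C\min\{|s|^\kappa,|s|\rho^{\kappa-1}\}\le C|s|^u\rho^{\kappa-u}\qquad(\kappa\le u\le1),\label{A2}\\
|\delta_s^2X|&\le C\min\{|s|^\kappa,|s|^2\rho^{\kappa-2}\}\le C|s|^\alpha\rho^{\kappa-\alpha}.\label{A3}
\end{align}
Note that $\kappa\le\alpha/2\le\alpha_1\le1$. From now on $\rho=|t|^{p/\alpha}$, so that $\rho^\kappa=|t|^{p-1}$ and $\rho^{\alpha-\kappa}=|t|$.

(i) For $t\ne0$,
\[
\partial_t(tX)=X+\frac p\alpha\mathcal DX,\qquad\partial_t^2(tX)=\frac p{\alpha t}\Big(\mathcal DX+\frac p\alpha\mathcal D^2X\Big).
\]
By \eqref{A1}, the first expression tends to $X(y,0)$ as $t\to0$, and the second is $O(|t|^{p-2})$. Hence (i) holds for $\nu_0$ small.

(ii) Multiply \eqref{A2}, with $u=\alpha_1$, and \eqref{A3} by $|t|=\rho^{\alpha-\kappa}$. Then use $\rho^{\alpha-\alpha_1}\le1+|t|^p$.

(iii) The function $P^\sharp(\cdot,l)$ is a maximum of functions satisfying (ii) uniformly. This gives the bound on its first differences and the lower bound on its second differences. For the upper bound, let $t_\pm$ be the maximizers at $y\pm s$. Put $\bar t=(t_++t_-)/2$, $R=\max|t_\pm|$ and $H=|t_+-t_-|$. Then
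\begin{align*}
P^\sharp(y+s,l)&+P^\sharp(y-s,l)-2P^\sharp(y,l)\le2P(y,\bar t)-P(y+s,t_+)-P(y-s,t_-)\\
={}&-\big[P(y,t_+)+P(y,t_-)-2P(y,\bar t)\big]-\big[\delta_sP(y,t_+)-\delta_sP(y,t_-)\big]\\
&-\big[P(y+s,t_-)+P(y-s,t_-)-2P(y,t_-)\big].
\end{align*}
The third bracket is $O(|s|^\alpha)$ by (ii), and the other two vanish if $H=0$. If $H>0$, the first bracket is at least $cR^{p-2}H^2$ by (i). By \eqref{A2} with $u=\alpha/2$, we have $|\partial_t\delta_sP|\le C|s|^{\alpha/2}|t|^{p/2-1}$. The integral of $|t|^{p/2-1}$ between $t_-$ and $t_+$ is at most $CR^{p/2-1}H$: if $H\le R/2$ then $|t|\ge R/2$ on this interval, and otherwise the integral is at most $CR^{p/2}$. So the modulus of the second bracket is at most
\[
C|s|^{\alpha/2}R^{p/2-1}H\le cR^{p-2}H^2+C|s|^\alpha .
\]
Adding the three estimates proves (iii).
\end{proof}

\end{document}
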